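# Near-Tight Memory Bounds for Distributed Adversarially Robust Submodular Maximization under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Mitrović, Yaroslavtsev and Zhou gave a two-round distributed algorithm for monotone submodular maximization under $d$ knapsack constraints with budget $K$. Its summary of the $n$ items retains an $\Omega(1/d)$-approximation after any $m$ removals, and it uses $\tilde O(\sqrt{nK(K+m)})$ memory per machine. We determine how far this memory can be reduced. For approximation ratio $\Theta(\alpha)$ with $\alpha\le 1/d$, the optimal two-round memory is
$$\tilde\Theta\Big(\sqrt{\alpha n\min\{K,\ m+\alpha K\}}+m\Big),$$
provided that $\alpha^2K\ge1$, that $\alpha K$ is at least polylogarithmic in $n$, and that item values are polynomially bounded. Under the same conditions we determine the optimal memory for $r$ rounds. We also show that an adaptive adversary can force $\tilde\Theta(\alpha^{-1/r})$ times more memory than an oblivious one.

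The $r$-round lower bound assumes that a machine queries the objective only on items it holds. For two-round protocols based on a shared sample and a partition of the data, we remove this assumption. The bound then holds for arbitrary messages and one explicit, publicly known objective.

## 1 Introduction

A summary of a large dataset often has to remain useful after some of its items are withdrawn. In recommendation, for example, a user may reject items precisely because they were shown. This motivates *adversarial robustness*, where the removed items may depend on the summary [MBNTC17, AMYZ19].

For monotone submodular objectives under knapsack constraints, Avdiukhin et al. [AMYZ19] build robust summaries of size $\tilde O(K+m)$, which is nearly optimal for one knapsack. Their distributed algorithm needs much more memory than this, and no matching lower bound accompanies it. In that algorithm, and in the earlier one of Kazemi et al. [KZK18], the memory is at least of order $\sqrt{nm}$.

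In this paper, we ask how the memory has to depend on $m$. For two rounds there are three regimes. Up to about $\alpha K$ removals cost nothing. Between $\alpha K$ and $K$ removals, the leading term grows like $\sqrt m$. Beyond $K$, removals cost only an additive $m$.

### 1.1 Adversarially Robust Summaries in the Distributed Model

Let $V$ be a set of $n$ items and let $f:2^V\to\mathbb R^{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$. Write $f(e\mid X)=f(X\cup\{e\})-f(X)$. As in [AMYZ19], each item has costs $c_1(e),\dots,c_d(e)\in[1,K]$, and a set is *feasible* if its total cost is at most $K$ in every knapsack. Let $\mathrm{opt}(X)$ be the largest value of a feasible subset of $X$.

Throughout, $K$ and $m$ are integers with $K+m\le n$, logarithms are binary, and $2\le r\le\log n$. Tildes hide factors polylogarithmic in $n$.

**Definition 1.1.** A set $S\subseteq V$ is an *$(\alpha,m)$-robust summary* if
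$$\mathrm{opt}(S\setminus E)\ge\alpha\cdot\mathrm{opt}(V\setminus E)\qquad\text{for every }E\subseteq V\text{ with }|E|\le m.$$

A randomized algorithm succeeds only if its output works for all $E$ at once, so the adversary is *adaptive*. Against an *oblivious* adversary, we bound the failure probability separately for each fixed $E$.

**The $r$-round model.** There are at most $n^2$ machines, with free shared randomness. The items are first distributed, possibly with copies, according to their identifiers and the randomness. In each round, every machine queries $f$ on subsets of the items it holds and sends messages, which arrive in the next round. A central machine outputs the summary from the items it holds in round $r$.

An algorithm has *memory* $s$ if no machine holds more than $s$ items, counting incoming ones. Exceeding this bound counts as failure. As in [BKS13], a broadcast is charged only to its receivers. Our algorithm broadcasts between rounds only when $r\ge3$.

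**Shared-sample protocols.** We also consider the two-round architecture of [LV19, AMYZ19] with no restriction on queries or messages. Each position $i\in[n]$ carries a *label*, and $f$ is a public function of the labels.

The shared randomness selects a set $F\subseteq[n]$ and a partition of the other positions into nonempty parts $I_\mu$. Machine $\mu$ sees the labels in $F\cup I_\mu$, at most $s$ of them, and sends an arbitrary binary string to the center. On every input, the expected total length of these strings is at most $\Lambda$. The center sees the strings and the labels in $F$. It outputs at most $s$ positions, and need not know their labels.

### 1.2 Our Theoretical Results

Define
$$\rho=\min\Big\{1,\ \alpha+\frac mK\Big\},\qquad s^*=\big(\rho\, n\,(\alpha K)^{r-1}\big)^{1/r}+m .$$

**Lower bounds.** Both of our lower bounds use a single knapsack with unit costs, so they apply for every $d$.

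**Theorem 1.2 ($r$ rounds).** *Let $0<\alpha\le1$ and $\alpha K\ge20r\log n$. Every $r$-round algorithm that outputs an $(\alpha,m)$-robust summary with probability at least $1/2$ has memory $\Omega(s^*/r)$. This holds even when $f$ is the rank function of a partition matroid.*

**Theorem 1.3 (Arbitrary messages).** *Let $0<\alpha\le 1$ and $\alpha K\ge40\log^2n$. There is an explicit matroid rank function on labels of $O(\log^2n)$ bits with the following property. Every shared-sample protocol that outputs an $(\alpha,m)$-robust summary with probability at least $1/2$ satisfies $s>m$ and*
$$s\,(s+\Lambda\log n)=\Omega\Big(\frac{\rho\,\alpha\, nK}{\log n}\Big).$$
*In particular, if $\Lambda=\tilde O(s)$, then $s=\tilde\Omega(s^*)$ with $r=2$.*

**Distributed algorithms.** These lower bounds can be matched.

**Theorem 1.4 ($d$ knapsack constraints).** *Let $1/K\le\alpha\le1/d$, and suppose that all nonzero singleton values lie in a known range $[1,n^{O(1)}]$. There is a polynomial-time $r$-round algorithm with memory $\tilde O(s^*+n^{1/r})$ that, with high probability, outputs an $(\Omega(\alpha),m)$-robust summary of size $\tilde O(\alpha K+m)$. For $r=2$ it is a shared-sample protocol.*

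We have $n^{1/r}\le s^*$ whenever $\alpha^2K\ge1$ or $\alpha m\ge1$. Changing $\alpha$ by a constant factor changes $s^*$ by at most a constant factor. So in these cases Theorems 1.2 and 1.4 match once $\alpha K\ge Cr\log n$, for a large enough constant $C$.

At the ratio $\Theta(1/d)$ of [AMYZ19], with $K\ge\max\{d^2,Cd\log n\}$, the two-round bounds are as follows, up to polylogarithmic factors.

| Removals | Memory in [AMYZ19] | Optimal memory |
|---|---|---|
| $m\le K/d$ | $K\sqrt n$ | $\sqrt{nK}/d$ |
| $K/d\le m\le K$ | $K\sqrt n$ | $\sqrt{nm/d}+m$ |
| $m\ge K$ | $\sqrt{nKm}$ | $\sqrt{nK/d}+m$ |

The growth in the middle row is caused by adaptivity.

**Corollary 1.5 (The cost of adaptivity).** *Assume the hypotheses of Theorem 1.4, together with $\alpha^2K\ge1$ and $\alpha K\ge Cr\log n$. Against an oblivious adversary, the optimal memory for ratio $\Theta(\alpha)$ is $\tilde\Theta\big(\alpha(nK^{r-1})^{1/r}+m\big)$. Hence, for $K\le m\le\alpha(nK^{r-1})^{1/r}$, an adaptive adversary raises the optimal memory by a factor of $\tilde\Theta(\alpha^{-1/r})$.*

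For two rounds and ratio $\Theta(1/d)$, this factor is $\tilde\Theta(\sqrt d)$.

### 1.3 Previous Work

Under a cardinality constraint, summaries robust to adaptive removals were given with size $\tilde O(mK)$ by [MKK17] and with size $\tilde O(K+m)$ by [MBNTC17]. Feldman et al. [FNSZ20] improved the approximation ratio at size $\tilde O(mK)$. Oblivious removals are studied in [KZK18, DFLNZ22, ZTG22].

The closest distributed algorithms are those of [AMYZ19] and [KZK18]. The first runs a robust sequential algorithm on a shared sample. Its memory is of order $\sqrt{nL}$, where $L$ is the number of items that the sequential algorithm stores. The second handles a cardinality constraint and an oblivious adversary. It collects $\tilde O(K+m)$ items from each machine, which leads to memory $\tilde O(\sqrt{n(K+m)})$. We know of no earlier lower bound on distributed memory that depends on $m$, other than the size of the summary itself.

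Without removals, pruning the data with a solution computed on a sample is due to Kumar et al. [KMVV15], and Liu and Vondrák [LV19] use it to obtain two rounds with memory $\tilde O(\sqrt{nK})$. Mirrokni and Zadimoghaddam [MZ15] show that randomized composable core-sets of size $k'<K$ have optimal ratio $\Theta(\sqrt{k'/K})$. This corresponds to our formula with $m=0$ and $r=2$, for that class of algorithms. Assadi and Khanna [AK18] prove trade-offs between rounds and communication for maximum coverage on adversarially partitioned data.

## 2 Techniques

Our hard instances hide an optimal set $O$ among decoys whose total value is only $\alpha K/4$. A machine that sees few decoys cannot tell them from items of $O$. Without removals, it would be enough to retrieve an $\alpha$ fraction of $O$. An adaptive adversary deletes up to $m$ of the retrieved items, so the algorithm must retrieve a fraction $\Omega(\rho)$. For $r$ rounds we nest the decoys in layers, following Balkanski and Singer [BS18].

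To handle arbitrary messages, we place the decoys on a random low-degree curve. A few points of such a curve look uniformly random, but low-degree monomials have small rank on the whole curve, as in Sudan's list decoder [Sud97]. Each decoy is one of *two* curve points, chosen by a private bit. If a machine's message reacts noticeably when a decoy is replaced by an item of $O$, then it carries information about that bit. We quantify this with the Hellinger distance, as in [BJKS04].

### 2.1 Robustness from a Filter That Is Not Robust

The algorithm of [AMYZ19] prunes items using a robust structure of at least $m$ items, and this is what produces the factor $\sqrt{nm}$. We prune with a *filter* of $O(K)$ items. The filter serves only to bound the value of the discarded items, so the adversary is free to delete all of it.

As in [KZK18], each filter item is drawn from a large class of items with similar marginal gain. The machines also send the center a fresh random batch from that class. These batches contain $\tilde O(K+m)$ items in total, and they are never used for pruning.

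We must show that the batches are robustly worth a constant fraction of the filter. Two difficulties arise: the batches are never compared with each other, and the adversary sees all of them. Without removals, the claim is a decoupling argument for tangent sequences [dlPG99], similar to the one used for adaptivity gaps in [BSZ19]. Our main technical step is to apply decoupling to a potential that already minimizes over all removals, with a penalty for each one.

## 3 Lower Bounds

Both lower bounds use the following attack. The proofs for this section appear in Appendices A and B.

**Lemma 3.1.** *Let $f$ be a matroid rank function, let all costs be $1$, and let $K\ge2$. Suppose that $O\subseteq V$ satisfies $f(O)\ge K$ and $f(V\setminus O)\le\alpha K/4$. Then every $(\alpha,m)$-robust summary contains at least $\rho K/4$ items of $O$.*

### 3.1 Any Number of Rounds

Given the memory $s$, put $t=\lfloor\alpha K/(4r)\rfloor$ and $p=t/(6s)$. Let $Z_0=V$. For $1\le i\le r-1$, let $Z_i$ be a uniformly random subset of $Z_{i-1}$ of size $\lfloor p|Z_{i-1}|\rfloor$. Finally, let $Z_r=O$ be a uniformly random $K$-subset of $Z_{r-1}$. Define
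$$f(X)=|X\cap O|+\sum_{i=1}^{r-1}\min\big\{t,\ |X\cap(Z_i\setminus Z_{i+1})|\big\}.\tag{1}$$
With high probability, the first $i$ rounds reveal nothing beyond $Z_1,\dots,Z_i$. The central machine must therefore choose its items without knowing where $O$ lies inside $Z_{r-1}$. Together with Lemma 3.1, this gives Theorem 1.2.

### 3.2 Arbitrary Messages

Let $q$ be a prime in $[n^3,2n^3]$ and let $D=\lceil\log K\rceil$. A label is either blank or a point $y\in\mathbb F_q^D$. Map the blank label to the zero vector, and map $y$ to
$$\phi(y)=\Big(\prod_{j\in J}y_j\Big)_{J\subseteq[D]}.$$
The value $f(X)$ is the rank of the vectors at the positions in $X$.

Put $t=\lfloor\alpha K/(4D)\rfloor$, $p=t/(12s)$, $z=\lfloor pn\rfloor$ and $\theta=2K/z$. We will use these parameters only when $p\le1$ and $\theta\le1/2$. The input is drawn as follows.

1. Choose a uniformly random set $Z$ of $z$ *active* positions. All other labels are blank.
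2. Put each active position into $O$ independently with probability $\theta$. Positions in $O$ receive independent uniform labels from $\mathbb F_q^D$.
3. Choose a tuple $g$ of $D$ independent uniformly random polynomials of degree less than $t$. Each position $i\in Z\setminus O$ receives the label $g(2i+b_i)$, where the $b_i$ are independent fair bits.

**Lemma 3.2.** *We always have $f(V\setminus O)\le\alpha K/4$. With probability at least $1-e^{-K/4}-1/n$, we also have $f(O)\ge K$.*

**Lemma 3.3.** *Fix the randomness of the protocol, and fix $Z$ so that every machine sees at most $t/2$ active positions. Let $\Pi_\mu$ be the message of machine $\mu$, let $S$ be the output, and let $\mathrm H$ denote entropy. Then*
$$\mathbb E|S\cap O|\le\theta\Big(5s+4\sum_\mu\mathrm H(\Pi_\mu)\Big).$$

Theorem 1.3 follows from Lemmas 3.1–3.3.

## 4 Distributed Algorithm

We first obtain a constant ratio for one knapsack, and then reduce the general problem to that case. The proofs appear in Appendices C and D.

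Let $\lambda=\lceil C'\log n\rceil$ for a large constant $C'$. Every failure probability below is $n^{O(1)}e^{-\Omega(\lambda)}$. Singleton values are bounded as in Theorem 1.4.

### 4.1 Single Knapsack Constraint

**Theorem 4.1.** *Consider $n'\le n$ items with costs $c(e)\in[1,k]$ and a real budget $k\le n$. There is a polynomial-time $r$-round algorithm with memory $\tilde O\big((n'k^{r-1})^{1/r}+k+m\big)$ that, with high probability, outputs a $(1/512,m)$-robust summary of size $\tilde O(k+m)$.*

Fix a guess $W$ for the optimum after the removals, and put
$$\bar f=\min\{f,W\},\qquad\tau=\frac W{4k},\qquad M=32\lambda(m+1).$$
The function $\bar f$ is monotone and submodular. Given the current filter $A$, call $e$ a *survivor* if $\bar f(e\mid A)\ge\tau c(e)$. For $w\in\{\tau,2\tau,4\tau,\dots\}$, the *class of level $w$* consists of the survivors with $w\le\bar f(e\mid A)<2w$. There are at most $L=\log(4k)+1$ nonempty classes. As $A$ grows, the set of survivors can only shrink.

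> **Algorithm 1: One run with guess $W$.**
>
> 1. Set $A\leftarrow\emptyset$.
> 2. For $j=1,2,\dots$, as long as some class has at least $M$ items:
>    - Select such a class $U_j$, and let $w_j$ be its level.
>    - Draw a uniformly random batch $B_j\subseteq U_j$ of size $N_j=\lceil Mw_j/W\rceil$.
>    - Draw a uniformly random $a_j\in U_j$ and add it to $A$.
> 3. Return $\bigcup_jB_j$ together with the remaining survivors.

The summary is the union of the outputs of $9\lambda$ independent runs for each power of two $W\in[1,n^{O(1)}]$.

In every run, $\sum_jw_j\le\bar f(A)\le W$. Hence the number $J$ of steps is at most $4k$, and $\sum_jN_j\le M+4k$. A run therefore returns $\tilde O(k+m)$ items.

For the analysis, treat each pair $(j,e)$ with $e\in B_j$ as a separate *copy* of $e$, with weight $\omega(j,e)=w_j/N_j$. Let $\mathcal B_j$ be the set of copies in the first $j$ batches. Let $R$ contain one uniformly random copy from each batch, chosen independently. Inside $\bar f$, a copy stands for its item. For $X\subseteq V$, define
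$$\Psi_j(X)=\min_{T\subseteq\mathcal B_j}\Big\{\mathbb E_R\,\bar f\big(X\cup(R\cap T)\big)+2\,\omega(\mathcal B_j\setminus T)\Big\},\qquad\Psi=\Psi_J(\emptyset).$$
Here $T$ is the set of copies that are kept, and each deleted copy is charged twice its weight. The algorithm never computes $\Psi$.

The next two lemmas allow any rule for selecting a class with at least $M$ items. The rule may use the past and additional randomness, and it may end the run early.

**Lemma 4.2 (Robust decoupling).** $\mathbb E\,\bar f(A)\le2\,\mathbb E\,\Psi$.

**Lemma 4.3.** *With high probability, every $E$ with $|E|\le m$ satisfies $\mathbb E_R\,\bar f(R\setminus E)\ge\Psi-W/16$, where $R\setminus E$ omits all copies of items of $E$.*

The last lemma supplies a selection rule that can be carried out with little memory.

**Lemma 4.4.** *With high probability, a run of Algorithm 1 can be carried out in $r$ rounds with memory $\tilde O\big((n'k^{r-1})^{1/r}+k+m\big)$.*

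### 4.2 $d$ Knapsack Constraints

As in [YXC18, AMYZ19], we replace the $d$ costs of an item by their maximum. We also round small costs up, which shortens the filter. Let
$$c(e)=\max\{1/\alpha,\ c_1(e),\dots,c_d(e)\}\le K,\qquad \ell=\lfloor\log(2K)\rfloor+1.$$
Every set with $c(X)\le K$ is feasible. Conversely, every feasible set $O$ has $|O|\le K$ and
$$c(O)\le dK+K/\alpha\le2K/\alpha.\tag{2}$$

If $\alpha\ell>1/2$, we apply Theorem 4.1 with costs $\alpha c$ and budget $\alpha K$.

Otherwise, we subsample the input first. For each power of two $j\le K$, put
$$k_j=\lceil\alpha\ell j\rceil,\qquad\rho_j=\min\Big\{1,\ \frac{4k_j+16\lambda(m+1)}j\Big\},\qquad c^{(j)}(e)=\max\{c(e),K/k_j\}.$$
Let $V_j$ contain each item independently with probability $\rho_j$. We apply Theorem 4.1 to each $V_j$, with costs $k_jc^{(j)}/K$ and budget $k_j$. These instances run in parallel, and we output the union of their summaries.

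**Lemma 4.5.** *Suppose that $\alpha\ell\le1/2$. With high probability, for every $E$ with $|E|\le m$ there are an index $j$ and a set $Y\subseteq V_j\setminus E$ such that $c^{(j)}(Y)\le K$ and $f(Y)\ge\alpha\cdot\mathrm{opt}(V\setminus E)/64$.*

The term $m$ in the sampling rate pays for a union bound over all removals. Theorem 1.2 shows that this cost cannot be avoided.

## 5 Conclusion

Under the conditions of Section 1.2, we have determined the memory needed for distributed robust summaries up to polylogarithmic factors. For a constant ratio and a constant number of knapsacks, the two-round answer is $\tilde\Theta(\sqrt{nK}+m)$. For smaller ratios, adaptive removals can raise the leading term, but only until $m$ reaches $K$.

We did not optimize the constant in the approximation ratio, and our algorithm does not address ratios above order $1/d$. It would be interesting to extend Theorem 1.3 to more rounds, or to machines whose inputs overlap arbitrarily.

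## References

[AK18] S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018.

[AMYZ19] D. Avdiukhin, S. Mitrović, G. Yaroslavtsev, S. Zhou. Adversarially robust submodular maximization under knapsack constraints. KDD 2019. arXiv:1905.02367.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[BKS13] P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS 2013.

[BS18] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.

[BSZ19] D. Bradač, S. Singla, G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. APPROX/RANDOM 2019.

[DFLNZ22] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, M. Zadimoghaddam. Deletion robust submodular maximization over matroids. ICML 2022.

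[dlPG99] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[FNSZ20] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC 2020.

[KMVV15] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. ACM TOPC, 2015.

[KZK18] E. Kazemi, M. Zadimoghaddam, A. Karbasi. Deletion-robust submodular maximization at scale. arXiv:1711.07112. Conference version in ICML 2018.

[LV19] P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. SOSA 2019.

[MBNTC17] S. Mitrović, I. Bogunovic, A. Norouzi-Fard, J. Tarnawski, V. Cevher. Streaming robust submodular maximization: a partitioned thresholding approach. NeurIPS 2017.

[MKK17] B. Mirzasoleiman, A. Karbasi, A. Krause. Deletion-robust submodular maximization: data summarization with "the right to be forgotten". ICML 2017.

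[MZ15] V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. STOC 2015.

[Sud97] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. J. Complexity, 1997.

[YXC18] Q. Yu, L. Xu, S. Cui. Streaming algorithms for news and scientific literature recommendation: monotone submodular maximization with a $d$-knapsack constraint. IEEE Access, 2018.

[ZTG22] G. Zhang, N. Tatti, A. Gionis. Coresets remembered and items forgotten: submodular maximization with deletions. ICDM 2022.

## A Missing Proofs from Section 3.1

**Proof of Lemma 3.1.** Put $m'=\min\{m,\lfloor K/2\rfloor\}$, so that $m'+\alpha K/4\ge\rho K/4$. Suppose that $|S\cap O|<m'+\alpha K/4$. Let $E$ consist of $m'$ items of $S\cap O$, or all of them if there are fewer. Then $\mathrm{opt}(V\setminus E)\ge K-m'\ge K/2$, whereas
$$f(S\setminus E)\le f(V\setminus O)+|(S\cap O)\setminus E|<\alpha K/2.$$
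So $S$ is not $(\alpha,m)$-robust. $\square$

**Proof of Theorem 1.2.** For $f(X)=|X|$, the adversary can remove any $m$ items of the summary, and the optimum remains $K$. Hence
$$s\ge m+\alpha K\ge\rho K.$$
In particular, $p\le1$. The hypothesis gives $t\ge4\log n$ and $t\ge\alpha K/(8r)$.

Suppose for a contradiction that
$$n(p/2)^{r-1}\ge16s/\rho.\tag{3}$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $|Z_{r-1}|\ge16s/\rho\ge K$. So the instance (1) is well defined. It is a partition matroid rank function that satisfies the hypotheses of Lemma 3.1.

Fix the randomness of the algorithm. For $1\le i\le r-1$, define
$$f_i(X)=|X\cap Z_i|+\sum_{j=1}^{i-1}\min\{t,|X\cap(Z_j\setminus Z_{j+1})|\}.$$
This function depends only on $Z_1,\dots,Z_i$. It agrees with $f$ on all subsets of any set $H$ with $|H\cap Z_i|\le t$.

Consider an *ideal execution* in which the queries of round $i\le r-1$ are answered by $f_i$, halted if the memory bound is exceeded. In this execution, the set $H$ held by a machine in round $i$ depends only on $Z_1,\dots,Z_{i-1}$. Therefore
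$$\Pr\big[|H\cap Z_i|\ge t\big]\le\binom stp^t\le(e/6)^t\le n^{-4}.$$
By a union bound over machines and rounds, with probability at least $1-1/n$ the real and ideal executions agree until the start of round $r$.

In the ideal execution, the set $H$ held by the central machine in round $r$ is independent of $O$ given $Z_1,\dots,Z_{r-1}$. Thus $\mathbb E|H\cap O|\le sK/|Z_{r-1}|\le\rho K/16$. By Lemma 3.1 and Markov's inequality, the algorithm succeeds with probability at most $1/4+1/n<1/2$, a contradiction.

So (3) fails, which means that $s^r>\rho n(t/12)^{r-1}/16$. Hence
$$s\ge\frac1{96r}\big(\rho n(\alpha K)^{r-1}\big)^{1/r}.$$
Together with $s\ge m$, this proves the theorem. $\square$

## B Missing Proofs from Section 3.2

For distributions $\mathcal P_0,\mathcal P_1$, let $h^2(\mathcal P_0,\mathcal P_1)=\frac12\|\sqrt{\mathcal P_0}-\sqrt{\mathcal P_1}\|_2^2$. We use two facts. First, if $b$ is a fair bit and $\Pi\sim\mathcal P_b$, then by [BJKS04],
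$$h^2(\mathcal P_0,\mathcal P_1)\le\mathrm I(b;\Pi),\tag{4}$$
where information is measured in bits. Second, for any event $\mathcal A$, the triangle inequality gives $\sqrt{\mathcal P_1(\mathcal A)}\le\sqrt{\mathcal P_0(\mathcal A)}+\sqrt2\,h$. Hence
$$\mathcal P_1(\mathcal A)\le2\mathcal P_0(\mathcal A)+4h^2(\mathcal P_0,\mathcal P_1).\tag{5}$$

**Proof of Lemma 3.2.** Every coordinate of $\phi(g(x))$ is a polynomial in $x$ of degree at most $D(t-1)$. So all these vectors lie in the span of $D(t-1)+1\le\alpha K/4$ coefficient vectors. This proves the first claim.

By a Chernoff bound, $|O|\ge K$ except with probability $e^{-K/4}$. The images under $\phi$ of the $2^D\ge K$ points of $\{0,1\}^D$ form a triangular matrix with unit diagonal. Hence some $K\times K$ minor of the matrix with columns $\phi(y^{(1)}),\dots,\phi(y^{(K)})$ is a nonzero polynomial, of degree at most $DK$. By the Schwartz–Zippel lemma, it vanishes at uniform labels with probability at most $DK/q\le1/n$. $\square$

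**Proof of Lemma 3.3.** Fix a machine $\mu$, and put $P=I_\mu\cap Z$ and $Q=F\cap Z$. We generate the labels in $P\cup Q$ in the following equivalent way. Each position $j$ gets a pair $u_j=(u_{j,0},u_{j,1})$ and a fair bit $b_j$, and its label is $u_{j,b_j}$. The pair is $(g(2j),g(2j+1))$ if $j\notin O$, and it is a fresh uniform pair if $j\in O$.

These pairs involve at most $t$ distinct evaluations of $g$. So, whatever $O$ is, the array $u=(u_j)_{j\in P\cup Q}$ is uniform and independent of the bits. For $i\in P$, let $\iota_i=\mathrm I(b_i;\Pi_\mu\mid u,b_Q)$. Since the bits are independent,
$$\sum_{i\in P}\iota_i\le\mathrm I(b_P;\Pi_\mu\mid u,b_Q)\le\mathrm H(\Pi_\mu).\tag{6}$$

Fix $i\in P$. Draw the input conditioned on $i\notin O$, and draw an independent uniform label $\tilde y$. Replacing the label of $i$ by $\tilde y$ produces the input distribution conditioned on $i\in O$.

Let $\Sigma$ consist of all these random choices except the bits $b_j$ with $j\in P\setminus\{i\}$. It determines the labels in $F$ and the messages of all other machines. Given $\Sigma$, the output is therefore a function of $\Pi_\mu$.

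Let $\mathcal M(y)$ be the law of $\Pi_\mu$ given $\Sigma$, when position $i$ carries the label $y$. The map $\mathcal M$ depends only on $(u_j)_{j\ne i}$ and $b_Q$. Given these, each of the pairs $(u_{i,b_i},\tilde y)$ and $(u_{i,0},u_{i,1})$ is uniform on $(\mathbb F_q^D)^2$. Hence, by (4),
$$\mathbb E\,h^2\big(\mathcal M(u_{i,b_i}),\mathcal M(\tilde y)\big)=\mathbb E\,h^2\big(\mathcal M(u_{i,0}),\mathcal M(u_{i,1})\big)\le\iota_i.$$
Apply (5) for each value of $\Sigma$ and average. Since $\theta\le1/2$, we obtain
$$\Pr[i\in S\mid i\in O]\le2\Pr[i\in S\mid i\notin O]+4\iota_i\le4\Pr[i\in S]+4\iota_i.$$

Finally, $\mathbb E|S\cap O|=\theta\sum_{i\in Z}\Pr[i\in S\mid i\in O]$. The positions in $F$ contribute at most $s$ to the sum. By (6) and $|S|\le s$, the other positions contribute at most $4s+4\sum_\mu\mathrm H(\Pi_\mu)$. $\square$

**Proof of Theorem 1.3.** On an input with no blank labels, every item has value $1$, so $s>m$. Lemma 3.1, applied to an input with $K$ independent vectors and all other labels blank, gives $s\ge\rho K/4$. In particular, $p\le1$. The hypothesis gives $t\ge4\log n$ and $t\ge\alpha K/(8D)$.

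Put $\Gamma=s+\Lambda\log(4n)$, and suppose for a contradiction that $z\ge300\Gamma/\rho$. Then $z\ge75K$, so $\theta\le1/2$.

A fixed machine sees at least $t'=\lceil t/2\rceil$ active positions with probability at most $\binom s{t'}p^{t'}\le(e/6)^{t'}\le n^{-2}$. There are at most $n$ machines. So the condition of Lemma 3.3 fails with probability at most $1/n$.

To bound the entropies, assign to each binary string $x$ the probability $(1-\frac1{2n})(4n)^{-|x|}$. These probabilities sum to $1$. Entropy is at most cross-entropy, so
$$\mathrm H(\Pi_\mu)\le\mathbb E|\Pi_\mu|\cdot\log(4n)+1/n.$$

Now average Lemma 3.3 over $Z$ and the randomness of the protocol. The outcomes that satisfy its condition contribute at most
$$\theta\big(5s+4\Lambda\log(4n)+4\big)\le18K\Gamma/z\le0.06\,\rho K$$
to $\mathbb E|S\cap O|$. By Markov's inequality and Lemmas 3.1 and 3.2, the success probability is at most $0.24+2/n+e^{-K/4}<1/2$, a contradiction.

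Thus $pn<z+1\le301\Gamma/\rho$. Substituting $p=t/(12s)$ gives $s\Gamma=\Omega(\rho nt)=\Omega(\rho\alpha nK/\log n)$. $\square$

## C Missing Proofs from Section 4.1

We use the following standard splitting argument. Suppose that a set has total cost at most $xk$, where $x\ge1$, and that each of its items costs at most $k$. Starting from singletons, merge two parts whenever their combined cost is at most $k$. At the end, any two parts together cost more than $k$, so there are at most $2x$ parts. By subadditivity, some part has at least a $1/(2x)$ fraction of the value of the set.

**Proof of Lemma 4.2.** Clearly $\Psi_0=\bar f$ and $\bar f(X)\le\Psi_j(X)\le W$. We need two further properties, which hold for every outcome of the run.

*Diminishing returns.* For $X\subseteq X'$, $j\le j'$ and any item $e$,
$$\Psi_{j'}(X'\cup\{e\})-\Psi_{j'}(X')\le\Psi_j(X\cup\{e\})-\Psi_j(X).\tag{7}$$
To see this, let $T\subseteq\mathcal B_j$ attain $\Psi_j(X\cup\{e\})$ and let $T'\subseteq\mathcal B_{j'}$ attain $\Psi_{j'}(X')$. Use $T\cup T'$ as a candidate for $\Psi_{j'}(X'\cup\{e\})$, and $T\cap T'$ as a candidate for $\Psi_j(X)$. The total penalty is unchanged, because $\omega$ is additive. For each $R$, submodularity and monotonicity give
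$$\bar f\big(X'\cup\{e\}\cup(R\cap(T\cup T'))\big)+\bar f\big(X\cup(R\cap T\cap T')\big)\le\bar f\big(X\cup\{e\}\cup(R\cap T)\big)+\bar f\big(X'\cup(R\cap T')\big).$$
Taking expectations over $R$ proves (7).

*Gain from a batch.* Let $\psi_j(e)=\min\{\Psi_{j-1}(\{e\})-\Psi_{j-1}(\emptyset),\ 2w_j\}$. We claim that
$$\Psi_j(\emptyset)-\Psi_{j-1}(\emptyset)\ge\frac1{N_j}\sum_{e\in B_j}\psi_j(e).\tag{8}$$
Let $T$ attain $\Psi_j(\emptyset)$, and let $T^-=T\cap\mathcal B_{j-1}$. Condition on the copy that $R$ takes from batch $j$. This writes $\Psi_j(\emptyset)$ as the average, over $e\in B_j$, of the terms
$$2\omega(\mathcal B_{j-1}\setminus T^-)+\begin{cases}\mathbb E_R\,\bar f(\{e\}\cup(R\cap T^-))&\text{if }(j,e)\in T,\\ \mathbb E_R\,\bar f(R\cap T^-)+2w_j&\text{otherwise.}\end{cases}$$
In the first case the term is at least $\Psi_{j-1}(\{e\})$. In the second case it is at least $\Psi_{j-1}(\emptyset)+2w_j$. This proves (8).

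Now let $A_j=\{a_1,\dots,a_j\}$. By (7), the increment $\Psi_J(A_j)-\Psi_J(A_{j-1})$ is at most $\Psi_{j-1}(\{a_j\})-\Psi_{j-1}(\emptyset)$. By (7) again, it is at most $\bar f(a_j\mid A_{j-1})<2w_j$. So it is at most $\psi_j(a_j)$, and
$$\bar f(A)\le\Psi_J(A)\le\Psi+\sum_{j\le J}\psi_j(a_j).$$

The function $\psi_j$ is determined before $a_j$ and $B_j$ are drawn. Given the past and $U_j$, both $\psi_j(a_j)$ and the right side of (8) have expectation equal to the average of $\psi_j$ over $U_j$. Summing (8) over the at most $4k$ steps gives $\mathbb E\sum_j\psi_j(a_j)\le\mathbb E\,\Psi$. The lemma follows. $\square$

**Proof of Lemma 4.3.** Fix an item $e$. Let $Y_j=(M/W)\,w_j/N_j$ if $e\in B_j$, and let $Y_j=0$ otherwise. Then $Y_j\in[0,1]$. Given the past and $U_j$, its mean $\mu_j$ is at most $(M/W)\,w_j/|U_j|\le w_j/W$. Hence $\sum_j\mu_j\le1$.

Since $\exp(y)\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{i\le j}(Y_i-2\mu_i)\big)$ is a supermartingale. Therefore $\Pr[\sum_jY_j\ge\lambda]\le\exp(2-\lambda)$.

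So, with high probability, the copies of each item have total weight at most $\lambda W/M$. The copies of any $m$ items then weigh at most $W/32$. Given $E$, let $T$ in the definition of $\Psi$ consist of all copies of items outside $E$. This gives $\Psi\le\mathbb E_R\,\bar f(R\setminus E)+W/16$. $\square$

**Proof of Lemma 4.4.** Assign each item to a home machine, in parts no larger than the stated memory bound. Put
$$\beta=\max\{1,(n'/k)^{1/r}\},\qquad u_0=n',\qquad u_i=\max\{2M,\ n'/\beta^i\}\quad(1\le i\le r-1).$$
We maintain the invariant that round $i$ starts with at most $2Lu_{i-1}$ survivors and that all machines hold the same filter $A$.

*Samples.* For each round $i\le r-1$, the shared randomness defines $\lfloor4k\rfloor+1$ independent samples. Each sample contains each item independently with probability $\lambda/u_i$. At the start of round $i$, every machine receives the survivors that lie in these samples. For $i=1$, all sampled items are sent as part of the initial distribution. For $i>1$, the home machines broadcast them at the end of round $i-1$. Since $u_{i-1}/u_i\le\beta$, with high probability there are $O(k\lambda L\beta)$ such items.

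*Selecting a class.* At each step, all machines take the next unused sample and count its items in each current class. They can do so because the survivors only shrink. If every count is below $\lambda$, the round ends. Otherwise they let $U_j$ be the first class with count at least $\lambda$. Using shared randomness, they let $a_j$ be a uniformly random sampled item of that class. Given the past and the counts, $a_j$ is uniform in $U_j$.

Each sample is fresh. So, by Chernoff bounds, the following statements hold at all steps with high probability.

- A selected class has at least $u_i/2\ge M$ items.
- Its estimated size $\hat u=\text{count}\cdot u_i/\lambda$ lies in $[|U_j|/2,\ 2|U_j|]$.
- When the round ends, every class has fewer than $2u_i$ items.

The third statement restores the invariant.

*Collecting a batch.* Give the items fresh independent priorities, uniform in $[0,1]$. Let $B_j$ consist of the $N_j$ items of $U_j$ with the smallest priorities. A home machine can test membership in $U_j$, and it sends the center its members with priority at most $8(N_j+\lambda)/\hat u$. With high probability, between $N_j$ and $32(N_j+\lambda)$ items are sent, so the center recovers $B_j$. Over the whole run, these messages contain $O(M+k\lambda)$ items.

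*The last round.* After round $r-1$, all survivors are sent to the center, which finishes the run alone. Their number is at most $2Lu_{r-1}=O(L(M+k\beta))$. Since $k\beta\le(n'k^{r-1})^{1/r}+k$, the memory bound follows.

For the analysis, end the run early if a class with fewer than $M$ items is ever selected. Lemmas 4.2 and 4.3 apply to this process, and the distributed execution agrees with it with high probability. $\square$

**Proof of Theorem 4.1.** There are $O(\lambda\log n)$ runs, executed in parallel. The bounds on memory and summary size follow from Lemma 4.4 and the count in Section 4.1.

Call a run *good* if $\bar f(A)<W/2$ or $\Psi\ge W/8$. This notion does not refer to $E$. The quantity $2\Psi-\bar f(A)$ is always at most $2W$, and it is below $-W/4$ in a run that is not good. By Lemma 4.2 its mean is nonnegative, so a run is good with probability at least $1/9$. Hence, with high probability, every guess has a good run and all runs satisfy the conclusion of Lemma 4.3.

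Assume that this happens, and take any $E$ with $|E|\le m$. Let $O$ be an optimal solution in $V\setminus E$. If $f(O)=0$, there is nothing to prove. Otherwise there is a guess with $W\le f(O)<2W$. Consider a good run for this guess.

Suppose first that $\bar f(A)<W/2$. Let $O'$ be the set of items of $O$ that are survivors at the end of the run. This set is feasible, avoids $E$, and lies in the summary. Moreover,
$$W=\bar f(O)\le\bar f(A)+\bar f(O')+\tau\,c(O\setminus O')\le W/2+f(O')+W/4.$$
So $f(O')\ge W/4$.

Suppose instead that $\Psi\ge W/8$. By Lemma 4.3, some choice of $R$ has $f(R\setminus E)\ge W/16$. An item of $U_j$ costs less than $2w_j/\tau$, so $c(R)\le2W/\tau=8k$. By splitting, $R\setminus E$ has a feasible subset of value at least $W/256\ge f(O)/512$. $\square$

## D Missing Proofs from Section 4.2

**Proof of Lemma 4.5.** For each $E$, fix an optimal solution $O\subseteq V\setminus E$ before the samples are drawn. We may assume that $f(O)>0$. Order $O$ arbitrarily, and let $v(o)$ be the marginal gain of $o$ over the preceding items. Then $v(O)=f(O)$, and $f(Y)\ge v(Y)$ for every $Y\subseteq O$.

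Discard the items with $v(o)<f(O)/(2K)$. This loses at most half of $v(O)$. Split the remaining items into at most $\ell$ groups, so that within each group $v$ varies by at most a factor of $2$. By (2), the quantities $1/\ell+\alpha c(G)/(2K)$ sum to at most $2$ over the groups $G$. Hence some nonempty group satisfies
$$v(G)\ge\frac{f(O)}4\Big(\frac1\ell+\frac{\alpha\,c(G)}{2K}\Big).\tag{9}$$

Let $j$ be the power of two with $j\le|G|<2j$, and let $G'$ consist of the $\lceil|G|/2\rceil$ cheapest items of $G$. Each item of $G'$ costs at most $2c(G)/|G|$. Since $\alpha\ell\le1/2$, we have $|G'|\ge\lceil j/2\rceil\ge k_j$.

We claim that $|G'\cap V_j|\ge k_j$. This is immediate if $\rho_j=1$. Otherwise the mean of $|G'\cap V_j|$ is at least $2k_j+8\lambda(m+1)$. By a Chernoff bound, the claim then fails with probability at most $e^{-\lambda(m+1)}$. There are at most $(n+1)^m\le e^{\lambda m}$ sets $E$. So the claim holds for all of them except with probability $e^{-\lambda}$.

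Let $Y$ consist of
$$y=\min\Big\{k_j,\ \max\Big\{1,\Big\lfloor\frac{K|G|}{2c(G)}\Big\rfloor\Big\}\Big\}$$
items of $G'\cap V_j$. Each of them has $c^{(j)}$-cost at most $K/y$, so $c^{(j)}(Y)\le K$. Also,
$$y\ge|G|\min\Big\{\frac{\alpha\ell}2,\ \frac K{4c(G)}\Big\}.$$
Therefore, by (9),
$$f(Y)\ge\frac{y\,v(G)}{2|G|}\ge v(G)\min\Big\{\frac{\alpha\ell}4,\ \frac K{8c(G)}\Big\}\ge\frac{\alpha f(O)}{64}.\qquad\square$$

**Proof of Theorem 1.4.** Note that $\rho n\ge\alpha K$, so $\alpha K\le s^*$.

Suppose first that $\alpha\ell>1/2$. By (2) and splitting, every feasible set $O$ has a subset of $c$-cost at most $K$ and value at least $\alpha f(O)/4$. So Theorem 4.1 gives ratio $\Omega(\alpha)$ and summary size $\tilde O(\alpha K+m)$. Since $\rho\ge\alpha>1/(2\ell)$, the memory is $\tilde O(s^*)$.

Suppose now that $\alpha\ell\le1/2$. Every set of $c^{(j)}$-cost at most $K$ is feasible. So Lemma 4.5 and Theorem 4.1 give ratio $\Omega(\alpha)$. The summary has size $\sum_j\tilde O(k_j+m)=\tilde O(\alpha K+m)$.

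With high probability, $|V_j|=O(\rho_jn)$ for all $j$. Instance $j$ then uses memory
$$\tilde O\big((\rho_jn\,k_j^{r-1})^{1/r}+k_j+m\big).$$
If $k_j=1$, this is $\tilde O(n^{1/r}+m)$. Otherwise $k_j\le2\alpha\ell j$, and
$$\rho_jk_j^{r-1}\le\tilde O(1)\cdot(2\ell)^{r-1}\cdot\min\Big\{1,\ \alpha+\frac{m+1}j\Big\}(\alpha j)^{r-1}.$$
Since $r\ge2$, the product of the last two factors is nondecreasing in $j$. At $j=K$ it is at most $2\rho(\alpha K)^{r-1}$, because $1/K\le\alpha$. Taking $r$-th roots and summing over the $O(\log K)$ instances gives memory $\tilde O(s^*+n^{1/r})$.

For $r=2$, the union of all the samples in Lemma 4.4 serves as the shared sample, and all messages go to the center. $\square$

**Proof of Corollary 1.5.** For the upper bound, replace $16\lambda(m+1)$ by $16\lambda$ in the definition of $\rho_j$. The proof of Lemma 4.5 then applies to each fixed $E$, with no union bound. The memory calculation above goes through with $\alpha$ in place of $\rho$. It gives $\tilde O(\alpha(nK^{r-1})^{1/r}+m)$, since $\alpha^2K\ge1$ absorbs the term $n^{1/r}$.

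For the lower bound, an algorithm must in particular handle $E=\emptyset$. So Theorem 1.2 with $m=0$ gives the first term. For the second term, consider an additive objective with $m+1$ items of value $1$ and all other items of value $0$. The adversary may remove all but any one of the valuable items. Each of them must therefore be in the summary with probability at least $1/2$, which forces $s\ge(m+1)/2$.

Finally, if $m\ge K$ then $\rho=1$. The leading term of $s^*$ is then $\alpha^{-1/r}\cdot\alpha(nK^{r-1})^{1/r}$, and comparing the two bounds proves the last claim. $\square$
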